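# Root-n Estimation of Nonseparable and Nonstationary Covariance Structure from One Noisy Surface: Examples and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konzen, Shi and Wang (2019) model a function-valued process through a varying anisotropy matrix whose spherical coordinates are splines. They obtain the rate $\{\log(n)/n\}^{1/2}$ for its covariance structure under a condition on the likelihood. We study how far this rate can be improved when one realization is observed with noise at $n$ uniformly sampled points of a fixed cube, with known mean, signal variance and noise variance. For Matérn correlation functions, no covariance parameter can be estimated locally uniformly at the rate $n^{-1/2}$. For the squared exponential correlation function, the stationary model is known to allow only logarithmic rates. We construct nonstationary examples, arbitrarily close to any stationary one, in which all the spline coefficients are estimable at the rate $n^{-1/2}$, including those of the degree of nonseparability. In these examples the true anisotropy matrix is a scalar function times a constant matrix, and the scalar function has sufficiently many nested contours. The fitted model lets every entry vary. The empirical Bayes estimator, computed over a small fixed neighborhood of the truth, is asymptotically mixed normal and attains a local minimax lower bound, including its constant.

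*Keywords:* Fixed-domain asymptotics; Gaussian process; Local asymptotic mixed normality; Spherical parametrization; Varying anisotropy

## 1 Introduction

In the analysis of a function-valued process $f(t)$, $t\in\mathcal T\subset\mathbb R^Q$, the eigenvalues and eigensurfaces are computed from an estimate of the covariance function. When only a few realizations are available, this estimate has to rely on a model. Konzen et al. (2019) use the convolution-based covariance functions of Higdon et al. (1999) and Paciorek and Schervish (2006). They represent the varying anisotropy matrix by splines in the spherical coordinates of Pinheiro and Bates (1996), and estimate the coefficients by empirical Bayes.

Their Theorem 2 gives the rate $\{\log(n)/n\}^{1/2}$ for the covariance function, eigenvalues, eigensurfaces and scores. It assumes, as part of their condition (C3), that the likelihood score divided by $\sqrt n$ has a nondegenerate normal limit. Its conclusion therefore depends on the data carrying information of order $n$ about the anisotropy.

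The known results for a noisy realization on a fixed domain point the other way. For the exponential covariance function on an interval, the identifiable covariance parameter is estimated at the rate $n^{-1/4}$ (Chen et al., 2000). Tang et al. (2021) treat the Matérn family and also obtain rates slower than $n^{-1/2}$. For the stationary squared exponential covariance function, Qaqish et al. (2026) prove that the minimax rate for the length-scale is only $(\log n/\log\log n)^{-(Q+2)/2}$. One would expect a nonstationary model, with many more parameters, to be harder still.

In this paper, we show that nonstationarity can raise the rate from logarithmic to $n^{-1/2}$. This happens for the squared exponential correlation function, when the true anisotropy matrix has constant shape and its size satisfies a condition on nested contours. At such points the empirical Bayes estimator, maximized locally, is efficient in the full spline model. The logarithm in the rate of Konzen et al. can then be removed, and nothing more can be gained. For Matérn correlation functions, and at stationary points, the rate $n^{-1/2}$ is impossible. In all these cases (C3) fails, so the positive result does not follow from their theorem. We are not aware of an earlier parametric rate for the anisotropy of a convolution-based model under this sampling scheme.

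The information comes from linear constraints $\int wf=0$ that every realization satisfies. Constraints of this type are known in another form, as failures of identifiability for Gaussian location-scale mixtures. Le et al. (2026) derive such failures from the heat equation, and Nguyen and Nguyen (2026) give an example in which the variance is a smooth function of the location. We do not claim that phenomenon as new. Our contributions are to identify the limiting information in terms of the constraints, and to prove that every small change of the spline coefficients violates them. The second step uses the logarithmic scale of the spherical parametrization. The passage from tests to the maximum likelihood estimator follows the method of Ibragimov and Has'minskii (1981).

Section 2 defines the model and the condition on contours. Section 3 states the asymptotic theory, Section 4 gives examples, and Section 5 discusses the limitations. All proofs are in the Supplementary Material, which follows Section 5.

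## 2 Function-valued Processes with a Varying Anisotropy Matrix

### 2.1 Process Model

Let $\mathcal T=[0,1]^Q$, $Q\ge1$. The data $\mathcal D=\{(t_i,x_i)\}_{i\le n}$ satisfy

$$x_i=f(t_i)+\varepsilon_i,\qquad t_i\sim\mathrm{Unif}(\mathcal T),\qquad \varepsilon_i\sim N(0,\sigma_\varepsilon^2),$$

where $f$, the $t_i$ and the $\varepsilon_i$ are all independent and $\sigma_\varepsilon>0$ is known. The process $f$ is centered and Gaussian, with unit variance and covariance function

$$k(t,t')=|A(t)|^{-1/4}|A(t')|^{-1/4}|\Sigma|^{-1/2}\,g\Big(\sqrt{(t-t')^\top\Sigma^{-1}(t-t')}\Big),\qquad \Sigma=\frac{A^{-1}(t)+A^{-1}(t')}2 .$$

We assume that $g(d)=\int e^{-d^2/z}\,\Pi(dz)$ for a known probability measure $\Pi$ on $(0,\infty)$. The squared exponential function corresponds to a point mass at $1$. For the Matérn and rational quadratic families, $\Pi$ has a density.

Write $V=A^{-1}/4$ and let $\mathsf n_V$ be the $N(0,V)$ density. With $W$ a white noise on $\mathcal H=L^2(dy\,\Pi(dz))$, the process has the convolution representation

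$$f(t)=W(\kappa_t),\qquad \kappa_t(y,z)=|4\pi zV(t)|^{1/4}\,\mathsf n_{zV(t)}(t-y).\tag{1}$$

We abbreviate this to $f=FW$, where $(F\kappa)(t)=\langle\kappa_t,\kappa\rangle$ defines a Hilbert–Schmidt operator from $\mathcal H$ to $L^2(\mathcal T)$. The covariance operator is $FF^*$. Its positive eigenvalues and their eigensurfaces are $\lambda_j$ and $\phi_j$, and the scores are $\xi_j=\langle f,\phi_j\rangle$.

### 2.2 Parametrization and Model Learning

The unconstrained spherical coordinates of $A$ are $\alpha_1,\dots,\alpha_{Q(Q+1)/2}$. For $q\le Q$, $\alpha_q=\frac12\log A_{qq}$. The remaining coordinates are logits of angles, and determine the degrees of nonseparability $\rho_{qq'}=A_{qq'}/(A_{qq}A_{q'q'})^{1/2}$. We use two properties of this parametrization. It is a diffeomorphism onto the positive definite matrices, and adding $c$ to $\alpha_1,\dots,\alpha_Q$ multiplies $A$ by $e^{2c}$.

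Each coordinate is a spline,

$$\alpha_j(t)=\sum_{l=1}^L\theta_{jl}\gamma_l(t),\qquad \theta\in\mathbb R^p,\quad p=LQ(Q+1)/2 .$$

The $\gamma_l$ are fixed, linearly independent $C^2$ functions whose span contains the constants. They are polynomial on each cell of a finite rectangular partition of $\mathcal T$. Tensor products of cubic B-splines with simple interior knots are an example.

We denote the law of the data by $\mathbb P_\theta$ and the marginal log-likelihood by $\ell_n(\theta)$. An *empirical Bayes estimator over* a compact set $U$ is a measurable maximizer of $\ell_n$ on $U$.

Rescaling $y-t$ by $\sqrt z$ in (1) shows that $\kappa_t$ is smooth in $\theta$. Its derivatives are bounded in $\mathcal H$, uniformly in $t$ and locally uniformly in $\theta$. At a given $\theta_0$, we write $\dot F_j=\partial F/\partial\theta_j$, $\dot F_h=\sum_jh_j\dot F_j$ and $\dot f_j=\dot F_jW$, with $j$ now running over the $p$ coefficients.

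### 2.3 Enclosed Contours

Let $\Theta_0$ be the linear subspace of parameters for which the angles and the differences $\alpha_q-\alpha_1$, $q\le Q$, do not depend on $t$. For $\theta\in\Theta_0$,

$$V(t)=s(t)S,\qquad s=e^{-2\alpha_1},$$

where $S$ is a constant positive definite matrix, not necessarily diagonal. When $Q=1$, $\Theta_0$ is the whole parameter space.

We call a point $t$ *enclosed* if $\nabla s(t)\neq0$ and $t$ lies in a connected open set $D$ with the following properties. The closure of $D$ is in the interior of $\mathcal T$, its boundary is $C^2$, and

$$s=s(t)\quad\text{and}\quad\nabla s\ne0\qquad\text{on }\partial D .$$

Thus the contour through $t$ is surrounded by another contour of the same level. When $Q=1$, $t$ is the middle one of three crossings of a level. Our condition on $\theta_0\in\Theta_0$ is:

**(E)** The only linear combination of $\gamma_1,\dots,\gamma_L$ that vanishes at every enclosed point is zero.

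The enclosed points form an open set, and (E) is an open condition within $\Theta_0$; both facts follow from the construction in Section S3. Hence (E) holds whenever each cell contains an enclosed point. For a polynomial basis, one enclosed point suffices.

## 3 Asymptotic Theory

### 3.1 Information and Lower Bounds

Fix $\theta_0\in\mathbb R^p$. Let $\mathcal N=\ker F^*$ be the null space of the covariance operator, and let $P$ be the orthogonal projection of $L^2(\mathcal T)$ onto $\mathcal N$. Define the random matrix $\mathcal I$ and the random vector $\Delta_n$ by

$$\mathcal I_{jk}=\sigma_\varepsilon^{-2}\langle P\dot f_j,P\dot f_k\rangle,\qquad \Delta_{n,j}=\sigma_\varepsilon^{-2}n^{-1/2}\sum_{i=1}^n\varepsilon_i\,(P\dot f_j)(t_i).$$

Let $Z\sim N(0,I_p)$ be independent of $\mathcal I$.

**Theorem 1.** *Suppose that, at $\theta_0$, either $\mathcal N=\{0\}$ or $F$ is one-to-one. Then under $\theta_0$, for every $h_n\to h$,*

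$$\ell_n(\theta_0+h_n/\sqrt n)-\ell_n(\theta_0)=h^\top\Delta_n-\tfrac12h^\top\mathcal Ih+o_p(1),\qquad n^{-1/2}\nabla\ell_n(\theta_0)=\Delta_n+o_p(1).$$

*Moreover, $(\Delta_n,\mathcal I)$ differs from a function of the data by $o_p(1)$, and converges in law to $(\mathcal I^{1/2}Z,\mathcal I)$.*

Only the part of a perturbation that lies in the null space carries information of order $n$. The variable $h^\top\mathcal Ih$ is a nonnegative quadratic form in $W$, so it is nonconstant unless it is zero. A comparison of second and fourth moments shows that $h^\top\mathcal I^{1/2}Z$ is then never a nondegenerate normal variable. Condition (C3) of Konzen et al. therefore fails wherever Theorem 1 applies.

**Theorem 2.** *Suppose that either*

*(i) the support of $\Pi$ has a limit point in $(0,\infty)$, and $\theta_0$ is arbitrary; or*

*(ii) $g$ is squared exponential and the anisotropy matrix at $\theta_0$ is constant.*

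*Then $\mathcal N=\{0\}$. For every $b\in\mathbb R^p\setminus\{0\}$ and every sequence of estimators $T_n$,*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le B/\sqrt n} n\,E_\theta(T_n-b^\top\theta)^2=\infty .$$

Case (i) covers every Matérn smoothness and every varying anisotropy matrix in the model.

### 3.2 Attaining the Parametric Rate

The following theorem is our main result.

**Theorem 3.** *Let $g$ be squared exponential, and let $\theta_0\in\Theta_0$ satisfy (E). Then $F$ is one-to-one and $\mathcal I$ is almost surely positive definite. There is a closed ball $U\subset\mathbb R^p$, centered at $\theta_0$, such that any empirical Bayes estimator $\hat\theta_n$ over $U$ has the following properties.*

*(a) For every $B\ge0$, $n^2E_\theta|\hat\theta_n-\theta|^4$ is bounded over all $n$ and all $\theta\in U$ within distance $B/\sqrt n$ of $\Theta_0$. The minimax mean squared error over $U\cap\Theta_0$ is of exact order $1/n$.*

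*(b) Under $\theta_n=\theta_0+h_n/\sqrt n$, with $h_n$ bounded,*

$$\sqrt n(\hat\theta_n-\theta_n)\Rightarrow\mathcal I^{-1/2}Z,\qquad nE_{\theta_n}|\hat\theta_n-\theta_n|^2\to E\operatorname{tr}\mathcal I^{-1}<\infty .$$

*(c) No estimator has a smaller local minimax risk: every sequence $\tilde\theta_n$ satisfies*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le B/\sqrt n}nE_\theta|\tilde\theta_n-\theta|^2\ \ge\ E\operatorname{tr}\mathcal I^{-1}.$$

The ball $U$ and the alternatives $h_n$ range over all $p$ coordinates. In particular, the estimator is not told that the degrees of nonseparability are constant. The bound in (a) is uniform over $U\cap\Theta_0$, so it does not depend on the truth being the center of $U$.

Let $\hat k$, $\hat\rho_{qq'}$, $\hat\lambda_j$ and $\hat\phi_j$ be computed from $\hat\theta_n$, with the sign of $\hat\phi_j$ aligned with that of $\phi_j$. Put $\hat\xi_j=n^{-1}\sum_ix_i\hat\phi_j(t_i)$.

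**Corollary.** *In the setting of Theorem 3, under $\theta_0$, the errors*

$$\|\hat k-k\|_\infty,\quad\|\hat\rho_{qq'}-\rho_{qq'}\|_\infty,\quad|\hat\lambda_j-\lambda_j|,\quad\|\hat\phi_j-\phi_j\|_\infty,\quad|\hat\xi_j-\xi_j|$$

*are $O_p(n^{-1/2})$, for each fixed $j$ with $\lambda_j$ simple. No estimator of $k$ has $L^2$ error $o_p(n^{-1/2})$ uniformly over $U\cap\Theta_0$.*

## 4 Examples

### 4.1 A Cubic Polynomial

Let $Q=1$ and let the basis span the cubic polynomials. Take

$$\alpha_1(t)=c+c'\,(t-\tfrac14)(t-\tfrac12)(t-\tfrac34),\qquad c'\ne0 .$$

The point $1/2$ is enclosed, with $D=(1/4,3/4)$, so (E) holds. All four coefficients are estimable at the rate $n^{-1/2}$ on a neighborhood of this parameter. At $c'=0$, Theorem 2 shows that none of them is.

### 4.2 Tensor-product Splines

For any $Q$, use cubic splines with one interior knot at $1/2$ on each axis, so that $L=5^Q$. Let $S$ be arbitrary and put

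$$\alpha_1(t)=c+c'G(t),\qquad G(t)=\sum_{q=1}^Q b(t_q-\tfrac12),\qquad b(x)=x^2-4Q|x|^3,\qquad c'\neq0.$$

The function $b$ has a local minimum $0$ at the origin and a maximum $b_*=1/(108Q^2)$ at $|x|=1/(6Q)$. The critical values of $G$ are multiples of $b_*$.

Let $\mathcal T_*$ be the cube $\max_q|t_q-\frac12|<1/(6Q)$. Then $G\ge b_*$ on $\partial\mathcal T_*$, while $G\le\frac14-\frac Q2+(Q-1)b_*<0$ on $\partial\mathcal T$. Any $t\in\mathcal T_*$ with $0<G(t)<b_*$ is therefore enclosed: take $D$ to be the component of $\mathcal T_*\cup\{G>G(t)\}$ that contains $\mathcal T_*$. These points fill a punctured neighborhood of the center, which meets all $2^Q$ cells. Hence (E) holds.

For $Q=2$ this is a $5\times5$ basis, the size used in the first simulation study of Konzen et al., and Theorem 3 covers all $75$ coefficients. Letting $c'\to0$ shows that such examples accumulate at every stationary model, whether separable or not.

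## 5 Discussion

Under the sampling scheme considered here, the rate of Konzen et al. can be improved to $n^{-1/2}$ at the points of Theorem 3, and no further. Their condition (C3) is then replaced by a mixed normal limit, in which the information depends on the realization.

The positive result has three main restrictions. First, the likelihood is maximized over a small fixed ball, and we have not excluded distant maxima. Second, for $Q\ge2$ the subspace $\Theta_0$ is proper. We do not know the squared exponential rate at a fixed true parameter whose anisotropy changes shape. Third, the mean and the two variances are treated as known.

The result is also asymptotic, and we have not evaluated $E\operatorname{tr}\mathcal I^{-1}$ numerically. It relies on exact constraints and is correspondingly fragile. By Theorem 2(i), mixing an arbitrarily small Matérn component into $g$ destroys the parametric rate.

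## Supplementary Material: Proofs

We write $\sigma=\sigma_\varepsilon$. Constants $c,C>0$ may change from line to line.

### S1 Proof of Theorem 1

For a Hilbert–Schmidt operator $G:\mathcal H\to L^2(\mathcal T)$, let $\mathbb P(G)$ be the law of the data when $f=GW$. Conditioning on $W$ and the design, and using Pinsker's inequality, gives

$$\mathrm{TV}\{\mathbb P(G),\mathbb P(G')\}\le\sqrt n\,\|G-G'\|_{HS}/(2\sigma).\tag{2}$$

*Removing the range of $F$.* The operator $1-P$ projects onto the closure of the range of $F$. Given $\eta>0$, we can thus choose finite-rank operators $T_j$ on $\mathcal H$ with $\|(1-P)\dot F_j-FT_j\|_{HS}\le\eta$. With $T_h=\sum_j h_jT_j$,

$$\big\|F_{\theta_0+h_n/\sqrt n}-(F+n^{-1/2}P\dot F_h)(1+n^{-1/2}T_h)\big\|_{HS}\le n^{-1/2}\{C\eta+o(1)\}.$$

The map $1+n^{-1/2}T_h$ changes only finitely many coordinates of $W$, by a linear map tending to the identity. Its effect on the law of $W$ tends to zero in total variation. Since $\eta$ is arbitrary, (2) gives

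$$\mathrm{TV}\{\mathbb P_{\theta_0+h_n/\sqrt n},\ \mathbb P(F+n^{-1/2}P\dot F_h)\}\to0 .\tag{3}$$

The likelihood ratio of the second law in (3) with respect to $\mathbb P(F)$ is $E[\Lambda_n\mid\mathcal D]$, where

$$\Lambda_n=\exp\big(h^\top\Delta_n-\tfrac12h^\top\mathcal I_nh\big),\qquad \mathcal I_n=\frac1{n\sigma^2}\sum_i(P\dot f)(t_i)(P\dot f)(t_i)^\top .$$

Given $W$ and the design, $\Delta_n\sim N(0,\mathcal I_n)$, and $\mathcal I_n\to\mathcal I$ by the law of large numbers. This proves the stated convergence in law. Both $\Lambda_n$ and its limit in law have mean one, so $\Lambda_n$ is uniformly integrable.

*Recovering $\Delta_n$ and $\mathcal I$.* Call a sequence *recoverable* if it differs from a function of the data by $o_p(1)$. By a diagonal argument, this property is preserved under approximation in probability that is uniform in $n$. We show that $(\Delta_n,\mathcal I)$ is recoverable. This is trivial if $\mathcal N=\{0\}$, so assume that $F$ is one-to-one.

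Each $\xi_j=W(F^*\phi_j)$ is consistently estimated by $\tilde\xi_j=n^{-1}\sum_ix_i\phi_j(t_i)$. The vectors $F^*\phi_j$ span a dense subspace of $\mathcal H$. Hence every $W(\kappa)$, $\kappa\in\mathcal H$, is recoverable, and so is $\mathcal I$.

Next, let $w\in\mathcal N$ and $f_J=\sum_{j\le J}\xi_j\phi_j$. The statistic $n^{-1/2}\sum_i\{x_i-\sum_{j\le J}\tilde\xi_j\phi_j(t_i)\}w(t_i)$ differs from $n^{-1/2}\sum_i\varepsilon_iw(t_i)$ by

$$n^{-1/2}\sum_i(f-f_J)(t_i)w(t_i)+\sum_{j\le J}(\xi_j-\tilde\xi_j)\,n^{-1/2}\sum_i\phi_j(t_i)w(t_i).$$

Since $w$ is orthogonal to $f$ and to each $\phi_j$, the sums over $i$ are centered given $W$. The second term is therefore $o_p(1)$. The first has second moment at most $\|w\|^2\sup_t\operatorname{Var}(f-f_J)(t)$, which tends to zero as $J\to\infty$ by Mercer's theorem. Thus $n^{-1/2}\sum_i\varepsilon_iw(t_i)$ is recoverable.

Finally, $P\dot f_j$ is a mean-square limit of finite sums $\sum_lW(\kappa_l)w_l$ with $w_l\in\mathcal N$. The resulting approximation of $\Delta_n$ is uniform in $n$, so $\Delta_n$ is recoverable.

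It follows that $\Lambda_n$ is recoverable. By uniform integrability and truncation, $E\big|\Lambda_n-E[\Lambda_n\mid\mathcal D]\big|\to0$. Together with (3) and the tightness of $\log\Lambda_n$, this proves the expansion of the log-likelihood.

*The score.* Differentiating the mixture over $W$ gives, at any parameter,

$$n^{-1/2}\partial_j\ell_n=E\Big[\sigma^{-2}n^{-1/2}\sum_i\varepsilon_i\dot f_j(t_i)\,\Big|\,\mathcal D\Big].\tag{4}$$

At $\theta_0$, split $\dot F_j$ into $P\dot F_j$, $FT_j$ and a remainder. The first part contributes $E[\Delta_{n,j}\mid\mathcal D]=\Delta_{n,j}+o_p(1)$, because $\Delta_n$ is recoverable and bounded in $L^2$. The remainder contributes at most $\eta/\sigma$ in $L^2$.

The second part contributes $n^{-1/2}$ times the score at $\epsilon=0$ of the family $\mathbb P\{F(1+\epsilon T_j)\}$. That score is also the conditional expectation of a fixed quadratic polynomial in finitely many coordinates of $W$, so it is $O_p(1)$. Letting $\eta\to0$ completes the proof. ∎

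### S2 Proof of Theorem 2

Let $F^*w=0$. Taking Fourier transforms in $y$ in (1), we obtain

$$\int_{\mathcal T}w(t)|V(t)|^{1/4}\exp\{i\zeta\cdot t-z\,\zeta^\top V(t)\zeta/2\}\,dt=0$$

for all $\zeta\in\mathbb R^Q$ and all $z$ in the support of $\Pi$. In case (i), the integral is entire in $z$, so it also vanishes at $z=0$. In case (ii), the factor containing $z$ does not depend on $t$. In both cases the Fourier transform of $w|V|^{1/4}$ vanishes, and so $w=0$.

Now (3) shows that $\mathrm{TV}(\mathbb P_{\theta_0+h/\sqrt n},\mathbb P_{\theta_0})\to0$ for every $h$. Take $h=Bb/|b|$. The two-point testing bound makes the lower limit in the theorem at least $B^2|b|^2/8$. ∎

### S3 Bounded Linear Constraints

From now on $g$ is squared exponential and $\mathcal H=L^2(\mathbb R^Q)$. Let $\theta\in\Theta_0$. Call $u$ *caloric* if it is a smooth solution of

$$\partial_ru=\tfrac12\operatorname{tr}(S\nabla_x^2u)\qquad\text{on }\mathbb R^Q\times(0,\infty).$$

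Write $\bar u(t)=u(t,s(t))$ for its restriction to the graph $\Gamma$ of $s$. With $a=|4\pi sS|^{1/4}$, we have

$$F\kappa=a\,\bar u,\qquad u(\cdot,r)=\mathsf n_{rS}*\kappa ,\tag{5}$$

and this $u$ is caloric.

Let $Y_v=(X_v,R_v)=(x+S^{1/2}\beta_v,\ r-v)$, where $\beta$ is a standard Brownian motion. For caloric $u$, the process $u(Y_v)$ is a local martingale.

**Lemma 1.** *Suppose that $\|s\|_{C^2}\le C_0$ and that the eigenvalues of $S$ lie in $[1/C_0,C_0]$. Let $\tau$ be the hitting time of a closed set $\Gamma'\subset\Gamma$. Let $O\subset\mathbb R^{Q+1}$ be a ball of radius $\delta$ lying over the interior of $\mathcal T$, at distance at least $\delta$ from $Y_0$, with $\Gamma\cap O\subset\Gamma'$. On the event that $Y_\tau$ is in the concentric ball of radius $\delta/2$, the point $X_\tau$ has a Lebesgue density bounded by $C(C_0,\delta,Q)$.*

*Proof.* The free heat kernel is bounded by $C$ on $O$. So is the transition density $\varphi$ of the killed process. Consider a point $(x_0,s(x_0))$ of the smaller ball.

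Suppose first that $\nabla s(x_0)\ne0$. On either side of $\Gamma$ near this point, $\varphi$ solves the adjoint heat equation with zero boundary values. By the flux formula and the coarea formula, the density of $X_\tau$ at $x_0$ is the sum over the two sides of $\frac12|\nabla s^\top S\nabla_x\varphi|$.

Rescale space by $l=c|\nabla s(x_0)|$ and the level by $l^2$, with $c=c(C_0,\delta)$ small. The graph becomes $r=c^{-1}\mathbf e\cdot x+s_1(x)$, where $\mathbf e$ is a unit vector, $s_1(0)=0$, $\nabla s_1(0)=0$ and $|\nabla^2s_1|\le C_0$. Solving for $\mathbf e\cdot x$ shows that this is a lateral boundary with uniformly bounded $C^2$ norm. The parabolic boundary gradient estimate (Lieberman, 1996) gives $|\nabla_x\varphi|\le C/l$ in the original variables. The density is therefore at most $C$.

Suppose next that $\nabla s(x_0)=0$. Then $|s-s(x_0)|\le C_0\epsilon^2$ within distance $\epsilon$ of $x_0$. If $X_\tau$ is within $\epsilon$ of $x_0$, continue the process to the level $s(x_0)-2C_0\epsilon^2$. With conditional probability at least $c$, it is then within $2\epsilon$ of $x_0$. The latter event has probability at most $C\epsilon^Q$ for small $\epsilon$. Hence so does the former.

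The law of $X_\tau$ thus has upper Lebesgue density at most $C$ at every point concerned, which proves the lemma. ∎

We use the following observability inequality (Fursikov and Imanuvilov, 1996; Imanuvilov and Yamamoto, 2003; see Escauriaza et al., 2017, (1.14) and (3.1)). Let $D$ be a bounded $C^2$ domain and $\omega$ a ball with closure in $D$. Suppose that

$$\partial_ry=\operatorname{div}(\mathbf a\nabla y)+\mathbf b\cdot\nabla y\qquad\text{in }D\times(c_0,c_1),$$

with zero lateral boundary values. Here $\mathbf a$ is symmetric, uniformly elliptic and Lipschitz in $(x,r)$, and $\mathbf b$ is bounded. Then

$$\|y(\cdot,c_1)\|_{L^2(D)}\le C\,\|y\|_{L^2(\omega\times(c_0,c_1))}.\tag{6}$$

The constant depends on the coefficients only through their ellipticity, Lipschitz and supremum bounds.

*Moving domains.* Let $t_0$ be enclosed at $\theta_0$, with domain $D$. Write $s_0$ for the function $s$ at $\theta_0$, and put $r_0=s_0(t_0)$. Choose a smooth vector field $\mathbf e$ with $\mathbf e\cdot\nabla s_0>0$ on $\partial D$. For $\theta\in\Theta_0$ near $\theta_0$, $r$ near $r_0$ and $x$ near $\partial D$, solve

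$$s\{x+\vartheta\,\mathbf e(x)\}=s_0(x)+r-r_0$$

for small $\vartheta=\vartheta(x,r)$. Put $\Psi_r(x)=x+\chi(x)\vartheta(x,r)\mathbf e(x)$, where $\chi$ is a smooth cutoff equal to one near $\partial D$ and supported in a thin neighborhood $N$ of $\partial D$ whose closure avoids $t_0$.

The maps $\Psi_r$ are diffeomorphisms, $C^1$-close to the identity, with uniformly bounded $C^2$ norms in $(x,r)$. On the boundary of $D_r=\Psi_r(D)$ we have $s=r$ and $\nabla s\ne0$. In particular, enclosedness is stable under small changes of $t_0$ and of $\theta_0$ within $\Theta_0$.

For $r$ in a fixed closed interval around $r_0$, the sets $\partial D_r\times\{r\}$ form a part of $\Gamma$. Let $\tau$ be its hitting time. Since $\nabla s_0(t_0)\ne0$, we can choose a ball $\omega$, levels $c_0<c_1$, and a ball $E$ centered at $t_0$, such that

$$\sup_\omega s_0<c_0<c_1<\inf_Es_0 .$$

We take the closures of $\omega$ and $E$ inside $D\setminus\bar N$, with $\nabla s_0\neq0$ on $\bar E$, and with $[c_0,\sup_Es_0]$ in the interior of the fixed interval. These properties persist for $\theta\in\Theta_0$ near $\theta_0$.

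For $t\in E$, start $Y$ at $(t,s(t))$, and let $\nu_t$ be the density of $X_\tau$ on the event $R_\tau>c_1$.

**Lemma 2.** *For every $\theta\in\Theta_0$ near $\theta_0$, there is a measurable function $\mu_t(x)$ on $E\times\mathcal T$, vanishing where $s(x)>c_1$, such that*

$$\bar u(t)=\int_{\mathcal T}\bar u(x)\{\nu_t(x)+\mu_t(x)\}\,dx\qquad(t\in E)\tag{7}$$

*for every caloric $u$. Both $\nu_t$ and $\mu_t$ are bounded uniformly in $t$, $x$ and $\theta$. Moreover, $F$ is one-to-one.*

*Proof.* For $z=(x,r)$ with $x\in D_r$ and $r>c_0$, optional stopping gives

$$u(z)=E_z[u(Y_\tau);R_\tau>c_0]+y(z),\qquad y(z)=E_z[u(Y_{r-c_0});\tau>r-c_0].\tag{8}$$

The function $y$ solves the heat equation in the moving domain, with zero lateral values and initial value $u(\cdot,c_0)$. After composition with $\Psi_r$, it satisfies the hypotheses of (6) uniformly in $\theta$. Put $\mathcal C=\omega\times(c_0,c_1)$. By the Markov property and (6),

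$$|y(t,s(t))|\le C\|y(\cdot,c_1)\|_{L^2(D_{c_1})}\le C\|y\|_{L^2(\mathcal C)} .$$

By the Riesz theorem, there is $g_t\in L^2(\mathcal C)$, of norm at most $C$, such that $y(t,s(t))=\int_{\mathcal C}g_ty$ for every caloric $u$. The choice of minimal norm is weakly continuous in $t$, hence measurable.

Each $z=(x,r)\in\mathcal C$ lies above $\Gamma$. Let $\tau'$ be the hitting time of $\Gamma$ from $z$. Before $\tau'$ we have $s(X_v)<R_v\le r$, so $X$ stays in $D_r$. Thus $\tau'\le r-\min s$ and $u(z)=E_zu(Y_{\tau'})$. Using (8) twice, with $E_t$ denoting the start at $(t,s(t))$, we obtain

$$\begin{aligned}\bar u(t)={}&E_t[u(Y_\tau);R_\tau>c_1]+E_t[u(Y_\tau);c_0<R_\tau\le c_1]\\&+\int_{\mathcal C}g_t(z)\big\{E_zu(Y_{\tau'})-E_z[u(Y_\tau);R_\tau>c_0]\big\}\,dz .\end{aligned}$$

Every starting point is at a uniformly positive distance from the set being hit. By Lemma 1, every term is an integral of $\bar u$ against a uniformly bounded density. All terms but the first involve only levels at most $c_1$. This proves (7).

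Finally, suppose that $F\kappa=0$. The function $u$ in (5) vanishes on $\Gamma$, and hence on $\mathcal C$. It is real-analytic in $x$, so $\mathsf n_{rS}*\kappa=0$ for $c_0<r<c_1$. Therefore $\kappa=0$. ∎

For $\psi\in L^2(E)$, extended by zero, define

$$w_\psi(x)=\frac1{a(x)}\Big[\psi(x)-\int_E\psi(t)\{\nu_t(x)+\mu_t(x)\}\,dt\Big].\tag{9}$$

By (5) and (7), $w_\psi$ belongs to the null space at $\theta$. For bounded $\psi$, it is bounded uniformly in $\theta$.

### S4 Sensitivity of the Constraints

We now work at $\theta_0$ and fix any direction $h\in\mathbb R^p$, not necessarily in $\Theta_0$. By the two properties of the parametrization in Section 2.2, the derivative of $V$ in this direction is

$$\dot V(t)=s(t)M(t),\qquad M(t)=\sum_j\dot\alpha_j(t)S_j ,\tag{10}$$

where the constant matrices $S_j$ form a basis of the symmetric matrices. Each $\dot\alpha_j$ is a spline, so $M$ is $C^2$ and is polynomial on each cell.

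**Lemma 3.** *In (9), let $\mu_t(x)$ be any bounded measurable function that vanishes where $s(x)>c_1$. If the map $\psi\mapsto\dot F_h^*w_\psi$ on $L^2(E)$ has finite rank, then $M(t_0)=0$.*

*Proof.* After a linear change of coordinates, we may assume that $S=I$.

*Step 1: A finite-dimensional family.* For $\zeta\in\mathbb R^Q$, put

$$u_\zeta(x,r)=\exp(\zeta\cdot x+r|\zeta|^2/2),\qquad q_\zeta=\tfrac12\zeta^\top\dot V\zeta+\tfrac14\operatorname{tr}(V^{-1}\dot V).$$

The integral of $e^{\zeta\cdot y}$ against $\kappa_t$ is $|4\pi V(t)|^{1/4}\exp\{\zeta\cdot t+\zeta^\top V(t)\zeta/2\}$. Its derivative in the direction $h$ is $a\bar u_\zeta q_\zeta$. Hence

$$\int e^{\zeta\cdot y}(\dot F_h^*w_\psi)(y)\,dy=\int_E\psi\,\delta_\zeta,\qquad \delta_\zeta(t)=(\bar u_\zeta q_\zeta)(t)-\int\bar u_\zeta q_\zeta\,(\nu_t+\mu_t)\,dx .$$

Every $\delta_\zeta$ is orthogonal to the kernel of the map in the lemma. The $\delta_\zeta$ therefore span a finite-dimensional subspace of $L^2(E)$.

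This has the following consequence.

> $(*)$ If $\zeta\ne0$ and $\lambda^{-j}\delta_{\lambda\zeta}/\bar u_{\lambda\zeta}$ converges uniformly on a ball in $E$ to a continuous function as $\lambda\to\infty$, then the limit is zero.

Otherwise $|\delta_{\lambda\zeta}|\asymp\lambda^j\bar u_{\lambda\zeta}$ on a smaller ball. Normalize these functions in $L^2$ of that ball. Since $\bar u_{\lambda\zeta}=\exp\{\lambda^2|\zeta|^2s/2+O(\lambda)\}$, they concentrate near the set where $s$ is largest on the closed ball. That set has measure zero. So they tend weakly to zero, which is impossible for unit vectors in a finite-dimensional space.

*Step 2: An expansion.* Fix $t_1\in E$ in the interior of a cell. Let $x_1$ be a point of $\partial D_{s(t_1)}$ nearest to $t_1$, and put $\zeta_1=x_1-t_1$. The segment from $t_1$ to $x_1$ stays in the domain and meets its boundary transversally. Fix $\zeta$ near $\zeta_1$ with $\zeta\cdot\nabla s(t_1)\ne0$.

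For $y$ near the segment and $r$ near $s(t_1)$, the line $y+\mathbb R\zeta$ meets $\partial D_r$ near $x_1$ at a unique point $\pi(y,r)$. The map $\pi$ is $C^2$. For $t$ near $t_1$, write $\pi(t,s(t))=t+d(t)\zeta$, with $d(t)>0$. Define

$$H(x)=\tfrac12\zeta^\top\dot V(x)\zeta,\qquad J(y,r)=H\{\pi(y,r)\}.$$

Then $J$ is $C^2$ and $\zeta\cdot\nabla_yJ=0$. Also $J(x,s(x))=H(x)$ for $x$ near $x_1$, and $q_{\lambda\zeta}=\lambda^2H+O(1)$.

The contribution of $\mu_t$ to $\delta_{\lambda\zeta}(t)/\bar u_{\lambda\zeta}(t)$ is $O(e^{-c\lambda^2})$, because $c_1<\inf_Es$. For the contribution of $\nu_t$, Girsanov's theorem gives

$$\frac{1}{\bar u_{\lambda\zeta}(t)}\int\bar u_{\lambda\zeta}q_{\lambda\zeta}\,\nu_t\,dx=E^{\lambda}_t[q_{\lambda\zeta}(X_\tau);R_\tau>c_1],$$

where $X$ has drift $\lambda\zeta$ under $E^\lambda_t$.

Under this law, $Y_{v/\lambda}$ is the straight path $(t+v\zeta,\ s(t)-v/\lambda)$ plus a Brownian term of size $\lambda^{-1/2}$. Fix $\epsilon>0$. Outside an event of probability $O(e^{-c\lambda})$, the path stays within $\epsilon$ of the line up to time $\tau$, and $|\lambda\tau-d(t)|\le\epsilon$. These estimates are uniform for $t$ near $t_1$.

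Apply Itô's formula to $J(Y_v)$, stopping at $\tau$ or on leaving a neighborhood of the segment. The drift term vanishes because $\zeta\cdot\nabla_yJ=0$. The function $(\frac12\Delta_y-\partial_r)J$ is continuous and constant in the direction $\zeta$. Therefore

$$E_t^\lambda[H(X_\tau);R_\tau>c_1]=J+\lambda^{-1}d(t)\,(\tfrac12\Delta_y-\partial_r)J+o(\lambda^{-1}),$$

with the right side evaluated at $(t,s(t))$. Combining these estimates, we have, uniformly near $t_1$,

$$\frac{\delta_{\lambda\zeta}(t)}{\bar u_{\lambda\zeta}(t)}=\lambda^2\{H(t)-J\}+\lambda\,d(t)\,(\partial_r-\tfrac12\Delta_y)J+o(\lambda).$$

Applying $(*)$ with $j=2$ and then with $j=1$ gives

$$J=H\quad\text{and}\quad\partial_rJ=\tfrac12\Delta_yJ\qquad\text{at }(t,s(t)),\text{ for all $t$ near }t_1.\tag{11}$$

*Step 3: Using the parametrization.* Let $G(y,r)$ be a $C^1$ function that is constant in the direction $\zeta$, and put $\bar G(t)=G(t,s(t))$. The chain rule gives

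$$\overline{\partial_rG}=\frac{\zeta\cdot\nabla\bar G}{\zeta\cdot\nabla s},\qquad \overline{\partial_{y_i}G}=\mathsf D_i\bar G,\qquad \mathsf D_i=\partial_i-\frac{\partial_i\alpha_1}{\zeta\cdot\nabla\alpha_1}\,\zeta\cdot\nabla .$$

Note that $\mathsf D_is=0$. By (10), $H=sM_\zeta$, where $M_\zeta=\frac12\zeta^\top M\zeta$. Applying the formulas above to $J$ and to $\partial_{y_i}J$ turns (11) into

$$M_\zeta-\frac{\zeta\cdot\nabla M_\zeta}{2\,\zeta\cdot\nabla\alpha_1}=\frac12\,e^{-2\alpha_1}\sum_i\mathsf D_i^2M_\zeta .$$

Near $t_1$, both $M_\zeta$ and $\alpha_1$ are polynomials, and $\alpha_1$ is nonconstant. The left side and the sum on the right are rational functions, whereas $e^{-2\alpha_1}$ is not rational on any open set. So both sides vanish, and

$$2M_\zeta\,(\zeta\cdot\nabla\alpha_1)=\zeta\cdot\nabla M_\zeta .$$

Since $\zeta\cdot\nabla\alpha_1$ is a nonzero polynomial, a comparison of degrees gives $M_\zeta=0$ near $t_1$.

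The admissible $\zeta$ are dense in a neighborhood of $\zeta_1$, so $M(t_1)=0$. The admissible $t_1$ are dense in $E$, so $M(t_0)=0$. ∎

By (E), there are finitely many enclosed points at which no nonzero spline vanishes simultaneously. Carry out the construction of Section S3 at each of them. In each resulting space $L^2(E)$, choose a sequence of bounded functions $\psi$ with dense span. For $\bar\theta\in\Theta_0$ near $\theta_0$, list all the corresponding functions (9) as $w_{1,\bar\theta},w_{2,\bar\theta},\dots$, in an order that does not depend on $\bar\theta$.

If $h\ne0$, then $M$ is nonzero at one of the chosen points. Lemma 3 gives

$$\dim\operatorname{span}\{\dot F_h^*w_{i,\theta_0}:i\ge1\}=\infty .\tag{12}$$

The same conclusion holds for any other bounded choice of the lower parts $\mu_t$ allowed in Lemma 3.

**Lemma 4.** *For every $m$, there are $N\ge m$, $c>0$ and a closed ball $U$ centered at $\theta_0$ with the following property. For $\bar\theta\in U\cap\Theta_0$ and $\theta'\in U$, the covariance matrix of $(\langle w_{i,\bar\theta},f\rangle)_{i\le N}$ under $\theta'$ has at least $m$ eigenvalues greater than or equal to $c|\theta'-\bar\theta|^2$.*

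*Proof.* This covariance matrix is the Gram matrix of the vectors $(F_{\theta'}-F_{\bar\theta})^*w_{i,\bar\theta}$. If the lemma fails, then for every large $N$ there are distinct $\bar\theta_N,\theta'_N$ within $1/N$ of $\theta_0$ for which its $m$th largest eigenvalue is below $|\theta'_N-\bar\theta_N|^2/N$. Along a subsequence,

$$(F_{\theta'_N}-F_{\bar\theta_N})/|\theta'_N-\bar\theta_N|\to\dot F_h$$

in Hilbert–Schmidt norm, for some unit vector $h$.

The bounded kernels $\mu_t(x)$ have weak-$*$ limits along a further subsequence. These limits vanish where $s_0>c_1$. The kernels $\nu_t$ converge weakly to those at $\theta_0$. Indeed, Brownian motion crosses a $C^2$ lateral boundary immediately after reaching it, so the exit points converge almost surely; and $R_\tau=c_1$ has probability zero by Lemma 1.

Thus each $w_{i,\bar\theta_N}$ converges weakly in $L^2$ to a function $w_i$ of the form allowed in Lemma 3. Since $\dot F_h^*$ is compact, the normalized Gram entries converge to those of the vectors $\dot F_h^*w_i$. By eigenvalue interlacing, every finite Gram matrix of these vectors has rank below $m$. This contradicts (12) for the limiting lower parts. ∎

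### S5 Proof of Theorem 3

*The information matrix.* Lemma 2 shows that $F$ is one-to-one. By (12), $P\dot F_h$ has infinite rank for each unit vector $h$. Its $p$th singular value is positive and continuous in $h$, hence bounded below on the unit sphere. It follows that

$$\Pr(\|P\dot F_hW\|\le\epsilon)\le C\epsilon^p$$

uniformly in $h$.

Suppose that $\mathcal I$ is singular and $\sum_j\|\dot f_j\|^2\le B^2$. Then $\|P\dot F_hW\|\le B\epsilon$ at some point of a fixed $\epsilon$-net of the sphere. The net has $O(\epsilon^{1-p})$ points, so this event has probability $O(\epsilon)$. Letting $\epsilon\to0$ and then $B\to\infty$ shows that $\mathcal I$ is almost surely positive definite.

*Tests.* Apply Lemma 4 with $m=4p+20$. Let $\theta\in U$ be within $B/\sqrt n$ of its projection $\bar\theta\in U\cap\Theta_0$. Put

$$w=(w_{i,\bar\theta})_{i\le N},\qquad G=\int wf,\qquad \hat G=n^{-1}\sum_ix_iw(t_i).$$

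Given $f$, the vector $\hat G-G$ is an average of independent centered vectors, and $w$ is uniformly bounded. Hence $E|\hat G-G|^m\le Cn^{-m/2}$ under every parameter in $U$.

Under $\theta$, the vector $G$ is centered Gaussian with variance at most $C/n$. Now let $\theta'\in U$ satisfy $\varrho=\sqrt n|\theta'-\theta|\ge2B+1$. Under $\theta'$, Lemma 4 shows that $G$ has $m$ independent components with standard deviations at least $c\varrho/\sqrt n$. Therefore

$$\mathbb P_\theta\big(|\hat G|>\sqrt{\varrho/n}\big)+\mathbb P_{\theta'}\big(|\hat G|\le\sqrt{\varrho/n}\big)\le C\varrho^{-m/2}.\tag{13}$$

*Part (a).* On the ball $\sqrt n(U-\theta)$, define

$$\mathcal L(h)=\exp\big[\{\ell_n(\theta+h/\sqrt n)-\ell_n(\theta)\}/(2p)\big].$$

We may assume that this ball has radius at least one. Split the event $\mathcal L(h)\ge1/2$ according to the test in (13), and change measure on the part where $|\hat G|$ is small. This gives

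$$\mathbb P_\theta\{\mathcal L(h)\ge1/2\}\le C|h|^{-m/2}\qquad(|h|\ge2B+1).$$

By (4) and Jensen's inequality, all moments of $n^{-1/2}\nabla\ell_n(\theta')$ under $\theta'$ are bounded uniformly over $n$ and $\theta'\in U$. A change of measure then gives

$$E_\theta|\nabla\mathcal L(h)|^{2p}\le C .\tag{14}$$

Consider a ball of radius $\delta\le1$ centered in the domain of $\mathcal L$. Its intersection with the domain is convex and has volume at least $c\delta^p$. By Morrey's inequality and (14), the oscillation of $\mathcal L$ on this set has $2p$th moment at most $C\delta^{2p}$.

Let $\hat h=\sqrt n(\hat\theta_n-\theta)$, so that $\mathcal L(\hat h)\ge1$. Cover the part of the domain with $\varrho\le|h|\le2\varrho$ by $C(\varrho/\delta)^p$ balls of radius $\delta$ centered in that part. Choosing $\delta^{2p}=\varrho^{-m/2}$, we obtain

$$\mathbb P_\theta(\varrho\le|\hat h|\le2\varrho)\le C(\varrho/\delta)^p(\delta^{2p}+\varrho^{-m/2})\le C\varrho^{p-m/4}=C\varrho^{-5}.$$

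Summation over dyadic $\varrho$ bounds the fourth moment of $\hat h$.

For the matching lower bound, choose two points of $U\cap\Theta_0$ at distance $c/\sqrt n$. By (2), their laws have total variation distance at most $1/2$ when $c$ is small. The two-point bound gives a risk of at least $c'/n$.

*Part (b).* Take $\theta=\theta_0$. By (14) and Morrey's inequality, $\mathcal L$ is stochastically equicontinuous on compact sets. The expansion in Theorem 1 is therefore uniform on compact sets of $h$. Since $\hat h$ is tight and $\mathcal I$ is positive definite,

$$\sqrt n(\hat\theta_n-\theta_0)=\mathcal I^{-1}\Delta_n+o_p(1).$$

Pass to a subsequence on which $h_n\to h$. The limiting likelihood ratio has conditional mean one given $\mathcal I$. By Le Cam's third lemma, the limit under $\theta_n$ leaves the law of $\mathcal I$ unchanged and shifts $\mathcal I^{-1}\Delta_n$ by $h$. This proves the convergence in law. The fourth-moment bound in (a) gives convergence of the second moments to the finite limit $E|\mathcal I^{-1/2}Z|^2=E\operatorname{tr}\mathcal I^{-1}$.

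*Part (c).* Theorem 1 states that the model is locally asymptotically mixed normal at $\theta_0$, and we have shown that its information is almost surely positive definite. For such a model, the local asymptotic minimax theorem (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6) gives

$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le B/\sqrt n}E_\theta\,l\{\sqrt n(\tilde\theta_n-\theta)\}\ge E\,l(\mathcal I^{-1/2}Z)$$

for every estimator sequence and every bounded, continuous, nondecreasing function $l$ of the Euclidean norm. Apply this to $l(x)=\min(|x|^2,C)$ and let $C\to\infty$. ∎

### S6 Proof of the Corollary

The functions $k_\theta$ and $\rho_{qq'}$ are Lipschitz in $\theta\in U$ for the supremum norm. This gives the first two bounds. The perturbation inequalities of Bosq (2000, Lemmas 4.2 and 4.3) give the rate for $\hat\lambda_j$, and for $\hat\phi_j$ in $L^2$. The identity $\phi_j=\lambda_j^{-1}\int k(\cdot,t)\phi_j(t)\,dt$ and its estimated counterpart extend the latter to the supremum norm. Finally,

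$$|\hat\xi_j-\xi_j|\le\|\hat\phi_j-\phi_j\|_\infty\,n^{-1}\sum_i|x_i|+\Big|n^{-1}\sum_ix_i\phi_j(t_i)-\xi_j\Big|=O_p(n^{-1/2}).$$

For the lower bound, multiply $A$ by $e^{c/\sqrt n}$. This keeps the parameter in $\Theta_0$. It leaves the determinant factor of $k$ unchanged and multiplies the exponent by $e^{c/\sqrt n}$. Thus $k$ changes by an amount of exact order $n^{-1/2}$ in $L^2$. By (2), the two laws have total variation distance at most $1/2$ for small $c$, so no estimator has error $o_p(n^{-1/2})$ under both. ∎
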